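# A CONVOLUTION THEOREM FOR DENSITY ESTIMATION BY ORTHOGONAL SERIES METHODS FOR ABSOLUTELY REGULAR VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

Let a density be estimated by a Hermite or trigonometric series, or by a bounded integrable kernel, from $n$ terms of a strictly stationary absolutely regular sequence. Let the effective dimension of the estimate be large compared with $(\log n)^4$ and small compared with $n$. It is shown that, outside a set of points of vanishing measure, the normalized error is asymptotically the sum of the normal error of the independent case and an independent remainder. No mixing rate and no condition on joint densities is needed. Hence such dependence cannot, to first order, reduce the integrated mean square error, or the mean absolute error integrated over a bounded set. The result extends to the bivariate density. It also yields the Ajtai–Komlós–Tusnády matching lower bound for every stationary absolutely regular sequence with a density in the plane.

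*Key words and phrases:* Density estimation, orthogonal series, absolute regularity, convolution theorem, lower bounds, optimal matching.

## 1. Introduction

Let $\{X_t\}$ be a strictly stationary sequence in $R^p$ with marginal density $f$. We consider estimates of the form

$$\hat f(x)=n^{-1}\sum_{t=1}^n K_n(X_t,x). \tag{1.1}$$

The orthogonal series estimate has $K_n(z,x)=\sum_{j=0}^{q}\phi_j(z)\phi_j(x)$, where $\{\phi_j\}$ is an orthonormal basis and $q=q(n)$. Given an effective dimension $d=d(n)>0$, put $y_n=d^{-1/2}K_n$ and

$$Z_n(x)=n^{-1/2}\sum_{t=1}^n[y_n(X_t,x)-\mathrm E\,y_n(X_t,x)],\qquad \sigma_n^2(x)=\operatorname{Var}y_n(X_0,x). \tag{1.2}$$

Thus $Z_n=(n/d)^{1/2}(\hat f-\mathrm E\hat f)$, and $\sigma_n^2$ is the variance that $Z_n$ would have under independence. We impose four conditions on the real measurable kernels $y_n$.

* (C1) $\int y_n^2(z,x)dx\le A$ for all $z$, and $\int y_n^2(z,x)dz\le A$ for all $x$.
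* (C2) $\sup|y_n|=o(n^{1/2})$.
* (C3) $\int_{|x-z|>r}y_n^2(z,x)dx\to0$ for almost every $z$ and every $r>0$.
* (C4) The operator on $L^2(R^p)$ with kernel $y_n$ has norm $o((\log n)^{-2})$.

For the usual estimates these conditions follow from

$$d/(\log n)^4\to\infty,\qquad d/n\to0. \tag{1.3}$$

This is immediate for the trigonometric basis, with $d=q$. It is also immediate for $K_n(z,x)=h^{-p}k((x-z)/h)$, where $k$ is bounded and integrable, with $d=h^{-p}$.

For the Hermite functions take $d=q^{1/2}$. A function $u$ in the span of $\phi_0,\dots,\phi_q$ satisfies $\|u\|_\infty^2\le\|u\|_2\|u'\|_2\le(2q+1)^{1/2}\|u\|_2^2$. Hence $|K_n|\le(2q+1)^{1/2}$, and (C1), (C2), (C4) follow because $K_n$ is a projection kernel. Moreover $\phi_j=O(j^{-1/12})$ uniformly and $\phi_j(z)=O(j^{-1/4})$ for fixed $z$ (Szegő [17]). The Christoffel–Darboux formula then gives $|K_n(z,x)|\le C_zq^{1/6}/|x-z|$, which implies (C3).

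Ahmad [1] bounded the mean square errors of series estimates for sequences with summable strong mixing coefficients. His rates improved on those then known for independent data, the gain coming from a bound on the basis. Later upper bounds include those of Viennet [18] and Dedecker and Merlevède [8]. Under a mixing rate and conditions on joint densities, kernel estimates have the same normal limit as under independence (Robinson [14]). Larger errors occur for some long moving averages (Hall and Hart [12]) and for Metropolis–Hastings chains (Sköld and Roberts [15]). On the other hand, stratified and randomized quasi-Monte Carlo samples, which are dependent, can give strictly better rates than independent samples (Ben Abdellah et al. [4]).

This leaves the question whether mixing observations can do better than independent ones. We answer it for the whole class of absolutely regular sequences. Let $\beta(g)$ be the total variation distance between the joint law of $\{X_t,t\le0\}$, $\{X_t,t>g\}$ and the product of their laws. The sequence is *absolutely regular* if

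$$\beta(g)\to0\quad\text{as } g\to\infty. \tag{1.4}$$

This class contains the $m$-dependent sequences, the Doeblin chains treated in [1], and all stationary aperiodic Harris recurrent Markov chains (Bradley [6]). Under (1.4) alone, covariances need not be summable, and the central limit theorem can fail (Davydov [7]). Nevertheless we shall find that for most $x$, asymptotically in law,

$$Z_n(x)\approx\sigma_n(x)N+\zeta_n(x), \tag{1.5}$$

where $N$ is standard normal and $\zeta_n(x)$ is independent of $N$. The form of (1.5) is that of Hájek's convolution theorem [11], but here the estimate is fixed and the dependence is arbitrary. We know of no earlier lower bound of this kind that holds without a mixing rate.

In Section 2 we prove (1.5) and deduce lower bounds for the risk. Section 3 treats the bivariate density and optimal matching. Section 4 contains concluding remarks.

## 2. Lower bounds for the marginal density

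Let $D(Z,\sigma)$ be the infimum of the Lévy distance between the laws of $Z$ and $\sigma N+\zeta$, over all real random variables $\zeta$ independent of $N$.

**THEOREM 2.1.** *Assume that $\{X_t\}$ is strictly stationary and absolutely regular, has a marginal density, and that (C1)–(C4) hold. Then $D(Z_n(x),\sigma_n(x))\to0$ in Lebesgue measure on $R^p$.*

*Remark 2.1.* For independent observations one may take $\zeta=0$, so the normal factor cannot be enlarged. Since a normal law gives most mass to intervals centered at its mean, the theorem implies that for each $r>0$,

$$\Big[\sup_c\mathrm P(|Z_n(x)-c|\le r)-\mathrm P(|\sigma_n(x)N|\le r)\Big]^+\to0\quad\text{in measure}.$$

The main step is a bound on characteristic functions. We state it in a form that can also be applied at several points simultaneously.

**PROPOSITION 2.1.** *Let $\{X_t\}$ be strictly stationary and absolutely regular. Let $\nu$ be Lebesgue measure on a unit cube $S$ of any dimension. Let $y_n(z,x)$, $x\in S$, be real kernels such that, with norms in complex $L^2(\nu)$:*

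*(a) $\|y_n(z,\cdot)\|^2\le A$ for all $z$, and $\sup|y_n|=o(n^{1/2})$;*

*(b) $\mathrm E\int[y_n(X_0,x)y_n(X_k,x)]^-\,d\nu\to0$ for each $k\ge1$;*

*(c) $\mathrm E\|\Pi_ny_n(X_0,\cdot)\|^2\to0$ for every sequence of orthogonal projections $\Pi_n$ of rank $O((\log n)^4)$.*

*Then, in the notation (1.2), for every real $\theta$,*

$$\big[\,|\mathrm E\,e^{i\theta Z_n(x)}|-e^{-\theta^2\sigma_n^2(x)/2}\big]^+\to0\quad\text{in }\nu\text{-measure}. \tag{2.1}$$

The difficulty is that ordinary blocking loses a mixing coefficient at each of the $\log n$ time scales, and these losses need not be summable. We shall cut the sample only at times where past and future can be decoupled at all scales at once. The coefficient is then lost only once.

PROOF OF PROPOSITION 2.1. Replacing $y_n$ by $\theta y_n$, we may take $\theta=1$. Below, $C$ denotes constants depending only on $A$. All auxiliary parameters are fixed before $n\to\infty$.

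Let $\{X_t'\}$ be an independent copy of $\{X_t\}$. The sequence of pairs $(X_t,X_t')$ is absolutely regular, and in this proof $\beta$ denotes its coefficient. The joint law of $L+1$ blocks separated by gaps of length $g$ is within $L\beta(g)$ of the product law. For a finite set $I$ of times put

$$\eta_t=y_n(X_t,\cdot)-y_n(X_t',\cdot),\qquad U(I)=\exp\Big(in^{-1/2}\sum_{t\in I}\eta_t\Big)-1,\qquad U_m=U((0,m]).$$

For disjoint sets,

$$U(I\cup I')=U(I)+U(I')+U(I)U(I'). \tag{2.2}$$

Adding or deleting one time changes $U(I)$ by at most $2(A/n)^{1/2}$ in norm. The function $c_m=1+\mathrm EU_m$ takes values in $[0,1]$. It satisfies $\mathrm E|U_m|^2=2(1-c_m)$ and $c_n=|\mathrm Ee^{iZ_n}|^2$.

Fix $M,\gamma>0$ and let

$$F=\{x:\ \sigma_n^2(x)\le M,\ \ c_n(x)\ge\exp(-\sigma_n^2(x)+\gamma)\}.$$

Since $\nu(\sigma_n^2>M)\le A/M$, it suffices to prove $\nu(F)\to0$.

Let $m\le n/L$. Divide $(0,n]$ into $L$ blocks of length $m$ and a remainder, and move these apart to create gaps of length $g$. This changes at most $2Lg$ times, so on $F$,

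$$c_n\le c_m^L+2L\beta(g)+2Lg(2M/n)^{1/2}.$$

Here $g$ is arbitrary and $c_n\ge e^{-M}$. For fixed $L$ we therefore get $L(1-c_m)\le-L\log c_m\le\sigma_n^2-\gamma+o(1)$. Use $L=\min(\lfloor n/m\rfloor,L_0)$, with $L_0$ arbitrarily large. This gives, uniformly in $x\in F$ and $m\le n/2$,

$$\mathrm E|U_m(x)|^2\le2(\sigma_n^2(x)-\gamma)\frac m{n-m}+o(1). \tag{2.3}$$

We shall prove an averaged opposite inequality without the term $\gamma$. Fix $0<\delta<1/100$, and write $\rho(I)=\int_F|U(I)|^2d\nu$ and $\rho_m=\rho((0,m])$. The first two lemmas will make the product in (2.2) negligible.

**LEMMA 2.1.** *There is a constant $C_1$ such that, for large $n$ and all $1\le m\le n$,*

$$\mathrm P(\rho_m>C_1(m/n)^{0.9})\le\delta .$$

PROOF. Norms here are in $L^2(F)$. Choose an integer $B$ so large that $\delta B/7\ge B^{0.9}$ and a binomial $(B,\delta)$ variable is less than $\delta B/2$ with probability at most $1/100$. By (2.3) there is $\varepsilon_0\in(0,1)$ such that $\mathrm E|U_m(x)|^2\le10^{-6}B^{-4}$ for $x\in F$, $m\le\varepsilon_0n$ and large $n$.

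Suppose that $m\le\varepsilon_0n$, $s\ge n^{-0.9}$ and $\mathrm P(\rho_m>s)>\delta$. Let $U^1,\dots,U^B$ be independent copies of $U_m$, and put $\Lambda^2=\sum\|U^j\|^2$. Then $\Lambda^2\ge\delta Bs/2$ with probability at least $0.99$. Write

$$\prod_j(1+U^j)-1=\sum_jU^j+\Theta .$$

Since $|1+U^j|=1$, telescoping gives $|\Theta|\le\sum_{j<l}|U^jU^l|$. Conditioning on $U^l$ in each term, we get $\mathrm E(\|\Theta\|/\Lambda)\le10^{-3}$, where $0/0=0$. So $\|\Theta\|\le\Lambda/10$ with probability at least $0.99$.

The real parts of the $U^j$ are nonpositive, so $\|\sum\operatorname{Re}U^j\|^2\ge\sum\|\operatorname{Re}U^j\|^2$. By the symmetry between $X$ and $X'$, the imaginary parts may be multiplied by independent random signs. For fixed vectors $v_j$ and random signs, $\mathrm E\|\sum\pm v_j\|^4\le3(\sum\|v_j\|^2)^2$. The Paley–Zygmund inequality therefore gives $\|\sum U^j\|^2\ge\Lambda^2/2$ with probability at least $1/12$. Combining the three events,

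$$\mathrm P\Big(\Big\|\prod_j(1+U^j)-1\Big\|^2\ge\delta Bs/6\Big)\ge1/20 .$$

Choose $g$ with $B\beta(g)\le1/100$. Moving the $B$ blocks of $(0,Bm]$ apart by gaps $g$ changes $U$ by $O(n^{-1/2})=o(s^{1/2})$ in norm. Hence, for large $n$,

$$\mathrm P(\rho_{Bm}>B^{0.9}s)\ge\mathrm P(\rho_{Bm}>\delta Bs/7)\ge1/25>\delta .$$

Take $C_1=4\varepsilon_0^{-0.9}$. If the assertion failed at some $m$, iteration would make it fail at some $m'>\varepsilon_0n$. This is impossible because $\rho\le4$. QED.

A union bound cannot make Lemma 2.1 hold at all scales simultaneously. We use instead a first passage argument, in the manner of Ottaviani's inequality.

**LEMMA 2.2.** *There is $\varepsilon_1>0$ such that, for large $n$, there is a random set $\mathcal R$ of times with $\mathrm P(t\notin\mathcal R)\le42\delta$ for every $t$, and*

$$\rho((u,v])\le\tfrac14\Big(\frac{v-u}n\Big)^{0.8}\quad\text{whenever }u,v\in\mathcal R,\ \ 0<v-u\le\varepsilon_1n. \tag{2.4}$$

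PROOF. Define $\Psi_t$, for all integers $t$, by $\Psi_0=1$ and $\Psi_t=\Psi_{t-1}\exp(in^{-1/2}\eta_t)$. Then $\rho((u,v])=\|\Psi_v-\Psi_u\|^2$, the norm being in $L^2(F)$. For $r>0$ the kernel $\kappa(u,v)=\exp(-\|\Psi_v-\Psi_u\|^2/r)$ is nonnegative definite with unit diagonal. Put

$$a_{r,k}=2^{-k}\sum_{-2^k<u\le0}\kappa(u,0),\qquad b_{r,k}=2^{-k}\sum_{0<v\le2^k}\kappa(0,v).$$

Let $w_k=2^{-k}(1_{(-2^k,0]}-1_{(0,2^k]})$. By the Cauchy–Schwarz inequality,

$$(a_{r,k}-b_{r,k})^2\le\sum_{u,v}w_k(u)w_k(v)\kappa(u,v).$$

By stationarity and Herglotz's theorem, the expectation of the right side is the integral of $|\hat w_k|^2$ against a probability measure on $[-\pi,\pi]$ that does not depend on $k$. Also $|\hat w_k(\lambda)|\le\min(2^k|\lambda|,\,2\pi/(2^k|\lambda|))$. Consequently, for every $r$,

$$\sum_{k\ge0}\mathrm E(a_{r,k}-b_{r,k})^2\le C. \tag{2.5}$$

Let $j_0\ge200$ be large, and put $j_l=(1.02)^lj_0$ and $r_l=2^{-0.88j_l}$. Consider the indices $l\ge0$ with $j_{l+1}\le\log_2n$. For each of them there are at least $j_l/100$ integers $k\ge0$ with $j_l\le\log_2n-k\le j_{l+1}$. By (2.5), one of these, say $k_l$, satisfies

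$$\mathrm E(a_l-b_l)^2\le C/j_l,\qquad\text{where } a_l=a_{r_l,k_l},\ \ b_l=b_{r_l,k_l}.$$

If $j_0$ is large enough, then $\sum_l\mathrm P(|a_l-b_l|>0.04)\le\delta$. By Lemma 2.1 we may also assume

$$\mathrm E(1-b_l)\le\delta+C_12^{-0.02j_l}\le2\delta .$$

Choose $g$ with $\beta(g)\le\delta$, and let $b_l'$ be $b_l$ shifted forward by $g$. It depends only on times after $g$. Since $r_l\ge n^{-0.88}$, we have $|b_l-b_l'|\le Cg(nr_l)^{-1/2}\le0.01$ for large $n$.

Let $l^*$ be the first index with $a_l<0.9$, if there is one. It depends only on times up to $0$. When it exists, either $|a_{l^*}-b_{l^*}|>0.04$ or $b'_{l^*}<0.95$. If past and future were independent, the latter event would have probability at most $\max_l\mathrm P(b_l'<0.95)\le40\delta$. Thus $l^*$ exists with probability at most $\delta+40\delta+\beta(g)\le42\delta$.

Let $\mathcal R$ consist of the times $t$ at which all the averages $a_l$, shifted to $t$, are at least $0.9$. Put $\varepsilon_1=2^{-j_1-1}$. For $u,v$ as in (2.4), put $j=\log_2(n/(v-u))$, and take the largest $l$ with $j_{l+1}+1\le j$. Then $v-u\le2^{k_l-1}$ and $j<1.0404j_l+1$.

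The windows of length $2^{k_l}$ ending at $u$ and at $v$ share at least half of their points. In each window, at most one fifth of the points have kernel value below $1/2$ with the endpoint. So some common point $w$ has $\kappa(w,u)\ge1/2$ and $\kappa(w,v)\ge1/2$. The triangle inequality gives $\rho((u,v])\le4r_l\le\frac142^{-0.8j}$. QED.

Put $\varepsilon=\min(\varepsilon_1,\delta^5)$, and choose $T=2^J$ with $\varepsilon n/2<T\le\varepsilon n$. For $0\le k\le J$, let $m_k$ be uniform on $\{1,\dots,2^k\}$ and independent of the observations. Put

$$\tau_k=(2^k/n)^{1/5},\qquad h_k(x)=\mathrm E\big[|U_{m_k}(x)|^2;\ \rho_{m_k}\le\tau_k^4\big].$$

Then $\int_Fh_k\,d\nu\le\tau_k^4$ and $\sum_k\tau_k\le C\delta$. Hence the set $F'=\{x\in F:h_k(x)\le\tau_k^3\text{ for all }k\le J\}$ satisfies

$$\nu(F\setminus F')\le C\delta,\qquad\int_{F'}h_k^2\,d\nu\le\tau_k^7. \tag{2.6}$$

For the rest of the proof, norms and inner products are in $L^2(F')$; the definition of $\rho$ is unchanged.

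Next we remove the few directions that block sums may favor. The argument is an energy decrement as in Frieze and Kannan [10], and its conclusion is related to the isotropic position of Forster [9].

**LEMMA 2.3.** *There is a nonrandom orthogonal projection $\Pi$ of rank $O((\log n)^4)$ such that $V(I)=n^{1/2}(1-\Pi)U(I)$ satisfies*

$$\mathrm E\,\frac{|\langle V((0,m_k]),e\rangle|^2}{1+\|V((0,m_k])\|^2}\le\Big(\frac\delta{\log n}\Big)^2 \tag{2.7}$$

*for all $k\le J$ and all unit vectors $e$.*

PROOF. Start with $\Pi=0$. The nonnegative quantity $\sum_{k\le J}\mathrm E\log(1+\|V((0,m_k])\|^2)$ is then at most $(J+1)\log(1+4n)$. If (2.7) fails, it fails for some $e$ orthogonal to the range of $\Pi$. Adjoin $e$ to this range. Since $-\log(1-x)\ge x$, the quantity decreases by at least $(\delta/\log n)^2$. The procedure therefore stops after $O((\log n)^4)$ steps. QED.

Define the deficit of a set of times by

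$$\Delta(I)=\big[Q(I)-\|V(I)\|^2\big]^+,\qquad Q(I)=\sum_{t\in I}\|\eta_t\|^2 .$$

Then $0\le\Delta(I)\le Q(I)\le4A|I|$. We need three further properties.

First, the map $v\mapsto(Q-\|v\|^2)^+$ has Lipschitz constant $2Q^{1/2}$. So, for sets of size at most $\ell$, adding or deleting one time changes $\Delta$ by at most $C\ell^{1/2}$.

Second, let $I,I'$ be disjoint with total size at most $\ell$. Write $V=V(I)$, $V'=V(I')$ and

$$\chi(I,I')=\frac{|\langle V,V'\rangle|}{(1+\|V\|^2)^{1/2}(1+\|V'\|^2)^{1/2}}\le1 .$$

We have $\|V+V'\|^2\ge(1-\chi)(\|V\|^2+\|V'\|^2)-2\chi$ and $\|V\|^2\ge Q(I)-\Delta(I)$. Together with (2.2) and the Lipschitz bound, this gives

$$\Delta(I\cup I')\le\Delta(I)+\Delta(I')+C\ell\,\chi(I,I')+C(\ell n)^{1/2}\|U(I)U(I')\|. \tag{2.8}$$

Third, for every fixed $m$,

$$\mathrm E\,\Delta((0,m])\to0. \tag{2.9}$$

Indeed, (a) and (c) imply that $\|V((0,m])-i\sum_{t=1}^m\eta_t\|\to0$ in probability. For $s\ne t$, expand $\langle\eta_s,\eta_t\rangle$ into four terms. The two terms that involve a single copy of the sequence have negative parts tending to zero, by (b). The other two tend to zero in mean square, by independence and (c) for projections of rank one. Since $\Delta((0,m])$ is bounded, (2.9) follows.

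We now carry (2.9) up to lengths of order $n$, by a randomized stopping argument of Calderón–Zygmund type.

**LEMMA 2.4.** *$\mathrm E\,\Delta((0,m_J])\le C\delta T+o(T)$.*

PROOF. Choose $g\ge1$ with $\beta(g)\le\delta$, and put $\ell_0=(g/\delta)^2$.

*Good times.* Let $\mu$ be the joint law of the observations up to time $t$ and those after time $t+g$. Let $\mu^*$ be the corresponding product law. Using an extra uniform variable for each $t$, define an event $\Gamma_t$ whose conditional probability given the observations is $d(\mu\wedge\mu^*)/d\mu$. Then $\mathrm P(\Gamma_t)=1-\beta(g)$. For every nonnegative function $H$ of this past and this future,

$$\mathrm E[H;\Gamma_t]\le\int H\,d\mu^*. \tag{2.10}$$

Call $t$ *good* if $\Gamma_t$ occurs and $t\in\mathcal R$, and *bad* otherwise. Each time is bad with probability at most $43\delta$.

*The tree.* Choose a root interval $(u,u+m]$, with $u$ and $m$ uniform on $\{1,\dots,T\}$ and independent of each other and of everything else. Its expected deficit is $\mathrm E\Delta((0,m_J])$. Discard the root if one of its endpoints is bad. Otherwise apply the following rules recursively.

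* An interval of length at most $\ell_0$ is not divided.
* A longer interval is discarded if fewer than half of the integers in its middle third are good.
* Any other interval is divided in two at a uniformly chosen good point of its middle third.

When $(u,v]$ is divided at $t$, call $\Delta((u,v])-\Delta((u,t])-\Delta((t,v])$ the loss of that division. The deficit of the root is the sum of all the losses and of the deficits of the terminal intervals.

*Terminal intervals.* A root with a bad endpoint contributes at most $C\delta T$ in expectation. The other discarded intervals are disjoint subsets of $(0,2T]$, and at least one eighth of the points of each are bad. They too contribute at most $C\delta T$. The short intervals contribute at most $2T\sum_{m\le\ell_0}\mathrm E\Delta((0,m])$, which is $o(T)$ by (2.9).

*The probability of a division.* Condition on the observations and on all the events $\Gamma_t$. Fix $u<v$ with $\ell=v-u\le T$. Reveal in turn the two endpoints of the root, and then the division points of the nested intervals containing $(u,v]$.

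Given the earlier draws, a prescribed point is drawn with probability at most $1/T$ at each of the first two steps. It is drawn with probability at most $8/|I|$ when $I$ is divided. The lengths $|I|$ are at least $\ell$, and each is at most $2/3$ of the preceding one. These bounds therefore always sum to at most $26/\ell$.

For $(u,v]$ to occur, both $u$ and $v$ must be drawn, which has probability at most $2(26/\ell)^2$. Hence the conditional probability that $(u,v]$ occurs and is divided at $t$ is at most

$$C\ell^{-3}1_{\Gamma_t}. \tag{2.11}$$

*The losses.* Suppose that $(u,v]$ is divided at $t$, with $2^{k-1}<v-u\le2^k$. Put $I=(u,t]$ and $I'=(t+g,v]$; both are nonempty. The times $u,t,v$ belong to $\mathcal R$, and $gn^{-1/2}=o(\tau_k^2)$ uniformly in $k$. So (2.4) gives $\rho(I)\le\tau_k^4$ and $\rho(I')\le\tau_k^4$ for large $n$. By (2.8) and the bound for deleted times, the loss is at most $CH_k(I,I')$, where

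$$H_k(I,I')=2^k\chi(I,I')+(2^kn)^{1/2}\|U(I)U(I')\|\,1\{\rho(I)\le\tau_k^4,\ \rho(I')\le\tau_k^4\}+g2^{k/2}.$$

Apply (2.11) and then (2.10). Sum over $0<t\le2T$ and over the lengths of $I$ and $I'$, each between $1$ and $2^k$. The expected total loss at scale $k$ is at most $CT2^{-k}\mathrm E^*H_k$. Here $\mathrm E^*$ refers to two independent blocks whose lengths are independent copies of $m_k$.

Conditioning on one block and using (2.7), we get $\mathrm E^*\chi\le\delta/\log n$. By the Cauchy–Schwarz inequality and (2.6), the second term of $H_k$ has mean at most $(2^kn)^{1/2}\tau_k^{7/2}=2^k\tau_k$. The expected sum of all losses is therefore at most

$$CT\sum_{k:\ \ell_0<2^k\le T}\Big(\frac\delta{\log n}+\tau_k+g2^{-k/2}\Big)\le C\delta T.\qquad\text{QED.}$$

We can now finish the proof of the proposition. Since $n\|U(I)\|^2\ge Q(I)-\Delta(I)$, Lemma 2.4 and (2.3) give

$$2\,\mathrm Em_J\int_{F'}\sigma_n^2\,d\nu-C\delta T-o(T)\ \le\ n\,\mathrm E\|U_{m_J}\|^2\ \le\ \frac{2\,\mathrm Em_J}{1-\varepsilon}\int_{F'}(\sigma_n^2-\gamma)\,d\nu+o(n).$$

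Here $\mathrm Em_J\ge T/2$, $n=O(T)$, $\varepsilon\le\delta$ and $\int\sigma_n^2d\nu\le A$. It follows that $\gamma\nu(F')\le C\delta+o(1)$. By (2.6), $\limsup\nu(F)\le C\delta(1+\gamma^{-1})$, and $\delta$ is arbitrary. QED.

PROOF OF THEOREM 2.1. We first check the hypotheses of Proposition 2.1 on a unit cube $S\subset R^p$. Condition (a) follows from (C1) and (C2). The integrand in (b) vanishes if $X_0=X_k$. If $X_0\ne X_k$, its integral tends to zero almost surely, by (C1), (C3) and the Cauchy–Schwarz inequality. So (b) follows by bounded convergence. For every $M$,

$$\mathrm E\|\Pi_ny_n(X_0,\cdot)\|^2\le A\,\mathrm P(f(X_0)>M)+M\operatorname{rank}(\Pi_n)\|y_n\|_{\rm op}^2,$$

so (C4) gives (c).

Conditions (C1) and (C3) also give

$$\int(\sigma_n^2-MA)^+dx\le A\,\mathrm P(f(X_0)>M),\qquad\int_{|x|>r+1}\sigma_n^2\,dx\le A\,\mathrm P(|X_0|>r)+o(1). \tag{2.12}$$

Moreover $D(Z,\sigma)\le\sigma^{2/3}$, as is seen by giving $\zeta$ the law of $Z$. It is therefore enough to consider the points of one unit cube at which $\sigma_n^2\le M$.

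By a diagonal argument we can delete from this set a subset of measure $o(1)$ so that, on the rest, (2.1) holds uniformly for each integer $\theta$. Take arbitrary points $x_n$ in the rest, and omit them from the notation. It suffices to show that every subsequence has a further subsequence along which $D(Z_n,\sigma_n)\to0$. We may suppose that $\sigma_n\to\sigma$, and that $\sigma>0$.

Choose $g_n=\lceil n^{1/4}\rceil$ and integers $L=L_n\to\infty$ with $L\le n^{1/8}$ and $L\beta(g_n)\to0$. Divide the sample into $L$ equal blocks, omit the remainder, and move the blocks apart by gaps $g_n$. This changes $Z_n$ by $o(1)$ in mean. We may therefore replace $Z_n$ by a sum of $L$ independent copies of a variable $\xi=\xi_n$. After a translation, $\xi$ has median zero. For each integer $\theta$,

$$\limsup|\mathrm Ee^{i\theta\xi}|^L\le e^{-\theta^2\sigma^2/2}. \tag{2.13}$$

Suppose first that $L\,\mathrm P(|\xi|>\tau)\to\infty$ along a subsequence, for some $\tau>0$. Let $\omega$ be the supremum of the probabilities that $\xi$ lies in a closed interval of length $\tau$. Then $\omega\le\max(1/2,\mathrm P(|\xi|\le\tau))$. By the Kolmogorov–Rogozin inequality (Petrov [13]), the sum lies in any such interval with probability at most $C[L(1-\omega)]^{-1/2}$, which tends to zero. Adding an independent $\sigma_nN$ then changes its distribution function uniformly by $o(1)$, and so $D\to0$.

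Otherwise $\lambda(\tau)=\sup_nL\,\mathrm P(|\xi|>\tau)$ is finite for every $\tau>0$. Fix $\tau$, and let $v_n$ be $L$ times the conditional variance of $\xi$ given $|\xi|\le\tau$. Then

$$|\mathrm Ee^{i\theta\xi}|\ge1-\frac{2\lambda(\tau)+\theta^2v_n/2}L .$$

Taking $\theta$ large in (2.13) shows that $\liminf v_n\ge\sigma^2$.

Now condition on which summands exceed $\tau$ in modulus, and on their values. With probability tending to one, $L(1-o(1))$ summands remain. These are independent and bounded by $\tau$. By the Berry–Esseen theorem, the conditional law of the whole sum is within $C\tau/\sigma+o(1)$, in the uniform distance, of a normal law with variance at least $\sigma_n^2$. Every mixture of such normal laws is the law of some $\sigma_nN+\zeta$. Hence $\limsup D\le C\tau/\sigma$, and we let $\tau\to0$. QED.

Let $\hat f^\circ$ denote the estimate (1.1) computed from $n$ independent observations with density $f$. The next theorem shows that the total of all pointwise gains over $\hat f^\circ$ is negligible.

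**THEOREM 2.2.** *Under the assumptions of Theorem 2.1,*

$$\int_{R^p}\big\{\mathrm E[\hat f^\circ(x)-f(x)]^2-\mathrm E[\hat f(x)-f(x)]^2\big\}^+dx=o(d/n), \tag{2.14}$$

*and for every bounded measurable set $H$,*

$$\int_H\big\{\mathrm E|\hat f^\circ(x)-f(x)|-\mathrm E|\hat f(x)-f(x)|\big\}^+dx=o((d/n)^{1/2}). \tag{2.15}$$

PROOF. Let $Z_n$ be any centered variables, and $\sigma_n$ any bounded numbers, with $D(Z_n,\sigma_n)\to0$. We claim that

$$\sup_b\big\{\mathrm E|\sigma_nN+b|-\mathrm E|Z_n+b|\big\}^+\to0. \tag{2.16}$$

Along a sequence with $|b_n|\to\infty$ this follows from $\mathrm E|Z_n+b_n|\ge|b_n|$. Otherwise we may suppose that $b_n\to b$, that $\sigma_n\to\sigma$, and that $\mathrm E|Z_n|$ is bounded. Along a subsequence, $Z_n$ then converges in law to $\sigma N+\zeta$, with $\zeta$ integrable and independent of $N$. Apply Fatou's lemma to the two nonnegative functions $|z|\pm z$, and then Jensen's inequality. This gives

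$$\liminf\mathrm E|Z_n+b_n|\ge\mathrm E|\sigma N+\zeta+b|+|\mathrm E\zeta|\ge\mathrm E|\sigma N+b|,$$

which proves (2.16).

For a centered $Z$ we have $\mathrm EZ^2=\int(\mathrm E|Z+b|-|b|)\,db$, with a nonnegative integrand. So (2.16) also gives $(\sigma_n^2-\mathrm EZ_n^2)^+\to0$.

The estimates $\hat f$ and $\hat f^\circ$ have the same bias. After normalization, the integrand in (2.14) is thus $(\sigma_n^2(x)-\mathrm EZ_n^2(x))^+$. It tends to zero in measure and is at most $\sigma_n^2(x)$, so (2.12) gives (2.14).

Let $Z_n^\circ$ be the analogue of $Z_n$ for independent observations. By (C2) and Lindeberg's theorem, $\mathrm E|Z_n^\circ(x)+b|-\mathrm E|\sigma_n(x)N+b|\to0$, uniformly in $b$ and in $x$ with $\sigma_n^2(x)\le M$. The normalized integrand in (2.15) therefore tends to zero in measure. It is at most $\sigma_n(x)$, and $\int\sigma_n^2dx\le A$, so (2.15) follows. QED.

A lower bound on a mean could be due to rare samples. The next theorem excludes this, and it allows the number of terms to be chosen from the data. Write $\hat f_q$ for the series estimate truncated at $q$, and put

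$$R_n=\inf_q\mathrm E\int[\hat f_q^\circ(x)-f(x)]^2dx .$$

**THEOREM 2.3.** *Under the assumptions of Theorem 2.1,*

$$\int[\hat f(x)-\mathrm E\hat f(x)]^2dx\ge\int\operatorname{Var}\hat f^\circ(x)\,dx-o_P(d/n). \tag{2.17}$$

*Suppose further that the basis is the Hermite basis, or the trigonometric basis of an interval supporting $f$. If $f$ is square integrable and $nR_n/(\log n)^4\to\infty$, then for every $\varepsilon>0$,*

$$\mathrm P\Big(\inf_q\int[\hat f_q(x)-f(x)]^2dx\ge(1-\varepsilon)R_n\Big)\to1. \tag{2.18}$$

*Remark 2.2.* The condition on $R_n$ holds whenever the integrated squared bias is bounded below by a constant times a negative power of $q$.

PROOF OF THEOREM 2.3. We first show that for every unit cube $S$ and every $\lambda>0$,

$$\int_Se^{-\lambda Z_n^2(x)}dx\le s_n+o_P(1),\qquad s_n=\int_S(1+2\lambda\sigma_n^2(x))^{-1/2}dx. \tag{2.19}$$

Fix real numbers $\theta_1,\dots,\theta_k$, and consider the kernel $\sum_j\theta_jy_n(z,x_j)$ on $S^k$. It satisfies (a) with another constant. It satisfies (c) because it is the image of $y_n(z,\cdot)$ under a fixed bounded linear map.

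By (C1) and (C3), $\int_S|y_n(X_0,x)|dx$ is bounded and tends to zero almost surely. Products involving two different $x_j$ are therefore negligible in mean. So (b) holds, and the variance of the new kernel differs from $\sum\theta_j^2\sigma_n^2(x_j)$ by $o(1)$ in $L^1(S^k)$.

Apply Proposition 2.1, and average over independent centered normal $\theta_j$ with variance $2\lambda$. By bounded convergence,

$$\mathrm E\Big(\int_Se^{-\lambda Z_n^2(x)}dx\Big)^k\le s_n^k+o(1).$$

Since $k$ is arbitrary, Markov's inequality gives (2.19).

Now use $Z_n^2\ge\lambda^{-1}(1-e^{-\lambda Z_n^2})$, and sum (2.19) over finitely many cubes. Let $\lambda\to0$, and let the cubes exhaust $R^p$. By (2.12) we obtain $\int Z_n^2dx\ge\int\sigma_n^2dx-o_P(1)$, which is (2.17).

For (2.18), put $v(q)=\sum_{j\le q}\operatorname{Var}\phi_j(X_0)$. This function is nondecreasing, has bounded increments, and is of exact order $d$. For the Hermite basis, the lower bound follows from Fatou's lemma and $\sum_{j\le q}\phi_j^2(x)\sim(2q)^{1/2}/\pi$, a consequence of the asymptotic formula in [17], Section 8.22.

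Let $0<\varepsilon<1$. For $1\le l\le\lceil1/\varepsilon\rceil$, let $q_l$ be the least $q$ with $v(q)\ge l\varepsilon nR_n$. Since $R_n\to0$, each $q_l$ satisfies (1.3). By (2.17), with probability tending to one,

$$\int(\hat f_{q_l}-\mathrm E\hat f_{q_l})^2dx\ge(1-\varepsilon)\,l\varepsilon R_n\quad\text{for all these } l.$$

The integral $\int(\hat f_q-\mathrm E\hat f_q)^2dx$ is nondecreasing in $q$. On the event above it is therefore at least $(1-\varepsilon)\min(v(q)/n-\varepsilon R_n,\,R_n)$, for every $q$. The bias is orthogonal to $\hat f_q-\mathrm E\hat f_q$. Adding its integrated square gives $\int(\hat f_q-f)^2dx\ge(1-\varepsilon)^2R_n$ for every $q$. QED.

## 3. Lower bounds for the bivariate density

Let $\{X_t\}$ be real valued, and let $(X_0,X_1)$ have a density $f_2$. Following [1], estimate $f_2$ from the overlapping pairs by

$$\hat f_2(x_1,x_2)=n^{-1}\sum_{t=1}^n\sum_{j=0}^{q_1}\sum_{l=0}^{q_2}\phi_j(X_t)\phi_l(X_{t+1})\phi_j(x_1)\phi_l(x_2). \tag{3.1}$$

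Put $d=(q_1q_2)^{1/2}$ for the Hermite basis and $d=q_1q_2$ for the trigonometric basis.

**THEOREM 3.1.** *Assume that $\{X_t\}$ is strictly stationary and absolutely regular, that $q_1,q_2\to\infty$, and that (1.3) holds. Then Theorems 2.1 and 2.2 and the bound (2.17) hold for $\hat f_2$, the comparison being with $n$ independent pairs having density $f_2$.*

PROOF. The sequence $(X_t,X_{t+1})$ is absolutely regular, with coefficient at most $\beta(g-1)$. The normalized kernel of (3.1) is a product of two kernels satisfying (C1) and (C3), so it satisfies these conditions too. Its supremum is $O(d^{1/2})$ and its operator norm is $d^{-1/2}$, which gives (C2) and (C4). QED.

The method also bounds the error of the empirical measure itself. Let $W$ denote the transportation distance with Euclidean cost. For independent uniform points in a square, the distance from the empirical measure to the true law is of order $(\log n/n)^{1/2}$ (Ajtai, Komlós and Tusnády [2]). Bobkov and Ledoux [5] extended the upper bound to certain dependent samples. A regular grid attains the smaller order $n^{-1/2}$, but no stationary absolutely regular sequence can do so.

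**THEOREM 3.2.** *Let $\{X_t\}$ be a strictly stationary absolutely regular sequence in $R^2$ whose marginal law $\mu$ has a density $f$. Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. There is $c>0$, depending only on $f$, such that*

$$\mathrm P\big(W(\mu_n,\mu)\ge c(\log n/n)^{1/2}\big)\to1. \tag{3.2}$$

PROOF. We use heat kernel smoothing and Riesz transforms, as Ambrosio, Stra and Trevisan [3] do for independent points. Put $a=n^{-1/2}$, $b=n^{-1/4}$ and

$$k(u)=\frac{u_1}{|u|^2}\big(e^{-|u|^2/2b}-e^{-|u|^2/2a}\big),\qquad y_n(z,x)=(\log n)^{-1/2}k(x-z).$$

Direct calculation gives

$$\|k\|_\infty\le n^{1/4},\qquad\|k\|_1=O(n^{-1/8}),\qquad\|k\|_2^2\sim(\pi/8)\log n,$$

and $\int_{|u|>r}k^2du\to0$ for each $r>0$. Thus (C1)–(C4) hold, and $\sigma_n^2\to\pi f/8$ in measure.

Apply (2.19) with $\lambda=1$ on a unit cube of positive $\mu$-measure. We find $c_1>0$, depending only on $f$, such that with probability tending to one

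$$\operatorname{Leb}\{x:|k*(\mu_n-\mu)(x)|>c_1(\log n/n)^{1/2}\}\ge c_1. \tag{3.3}$$

We may suppose that $W=W(\mu_n,\mu)$ is finite. Integrating along the segments of an optimal coupling, we can write $\mu_n-\mu=\partial_1m_1+\partial_2m_2$. Here $m_1$ and $m_2$ are signed measures, each of total variation at most $W$.

Let $p_s$ be the centered normal density on $R^2$ with covariance $s$ times the identity. Then $k=-\pi\int_a^b\partial_1p_s\,ds$, and therefore

$$k*(\mu_n-\mu)=2\pi\sum_{j=1}^2T_j\big[(p_a-p_b)*m_j\big],$$

where $T_j$ is the Fourier multiplier with symbol $\xi_1\xi_j/|\xi|^2$.

The Calderón–Zygmund inequality (Stein [16], Chapters II and III) states that $\operatorname{Leb}\{|T_ju|>s\}\le C\|u\|_1/s$ for all $s>0$. Since $\|(p_a-p_b)*m_j\|_1\le2W$, the left side of (3.3) is at most $CWc_1^{-1}(n/\log n)^{1/2}$. This proves (3.2). QED.

## 4. Concluding remarks

(i) Theorem 2.1 applies to the output of any fixed aperiodic positive Harris recurrent sampler whose target has a density. The chain need not be reversible, and it may start anywhere, provided $Z_n$ is centered at its stationary mean. Indeed, after a fixed large time the path is close in total variation to a stationary path. By (C2), the earlier terms change $Z_n$ uniformly by $o(1)$.

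(ii) Some growth of $d$ is necessary. Consider the stationary chain on $[0,2\pi]$ with transition density $[1-\cos(x-z)]/2\pi$. It has $\cos x$ and $\sin x$ as eigenfunctions with eigenvalue $-1/2$. The trigonometric estimate with three terms therefore has asymptotically one third of the variance of the independent case. The power $4$ in (1.3) comes from Lemma 2.3, and we do not claim that it is the least possible.

(iii) Absolute regularity enters through (2.10) and through the choice of the index $l^*$ by the past in Lemma 2.2. Strong mixing alone justifies neither step, and the theorems are not asserted for that larger class. They concern linear estimates and, in (2.18), arbitrary rules for truncating a series. They do not cover estimates that exploit a known form of the dependence.
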